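# A Short Proof of the Limiting Null Distribution of the Cai–Liu–Xia Two-Sample Covariance Test

Claude

*Autonomous unpublished manuscript*

Cai, Liu, and Xia (2013) showed that the largest squared standardized difference between the entries of two sample covariance matrices has a Type I extreme value limit when the population matrices are equal. This article gives a short, self-contained proof of that theorem, including both of its tail conditions and its uniformity assertion. An elementary inequality places the distribution function of a maximum between Laplace transforms of exponential sums, and these transforms are evaluated by Taylor's formula and Gaussian integration by parts. No inclusion–exclusion, moderate deviation theorem, high-dimensional central limit theorem, or anti-concentration inequality is used. For sub-Gaussian data the same proof enlarges the range of dimensions from $\log p=o(n^{1/5})$ to $\log p=o(n^{1/3})$.

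KEY WORDS: Covariance testing; Gumbel distribution; Laplace transform; Lindeberg replacement.

## 1. INTRODUCTION

When two large covariance matrices may differ in only a few entries, it is natural to compare them through their largest standardized difference. Calibrating such a test requires the law of the maximum of about $p^2/2$ dependent statistics, where the dimension $p$ can far exceed the sample size $n$. Jiang (2004) found the limit of the largest sample correlation for independent coordinates. Dependent coordinates were treated by Xiao and Wu (2013) for one sample, and by Cai, Liu, and Xia (2013), hereafter CLX, for two samples. Theorem 1 of CLX is the subject of this article.

Two methods are available for results of this kind. One evaluates joint exceedance probabilities of every order and sums them by inclusion–exclusion. The other invokes a central limit theorem over high-dimensional rectangles and then studies a Gaussian maximum. Both depend on a substantial normal approximation theorem.

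Our goal is to remove that dependence. For a vector $x$, a threshold $u>0$, and $\lambda\ge2$, put

$$Z_\lambda(x)=\sum_a e^{\lambda u(x_a-u)}. \tag{1}$$

If some coordinate exceeds $u$, then $Z_\lambda>1$. If none does, then $Z_\lambda\le Z_2$. Hence, for every $s>0$,

$$e^{-sZ_\lambda(x)}-e^{-s}\ \le\ I\{\max_a x_a\le u\}\ \le\ e^{-sZ_\lambda(x)}+1-e^{-sZ_2(x)}. \tag{2}$$

It therefore suffices to find the limit of $\mathbb E e^{-sZ_\lambda}$ for *fixed* $\lambda$ and $s$. For fixed $\lambda$ this test function is smooth enough that the observations can be replaced by Gaussian ones, one at a time, using only a pointwise Taylor bound.

Section 2 recalls the test. Section 3 states the results and compares the proof with earlier ones, and Section 4 comments on its scope. Section 5 contains all proofs.

## 2. THE TESTING PROCEDURE

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent iid samples of random vectors $X,Y\in\mathbb R^p$ with covariance matrices $\Sigma_1=(\sigma_{ij1})$ and $\Sigma_2=(\sigma_{ij2})$. Below, $X_i$ denotes a coordinate of $X$, and $X_{ki}$ the same coordinate of the $k$th observation. Write $X_i^\circ=X_i-\mathbb EX_i$ and $\theta_{ij1}=\operatorname{var}(X_i^\circ X_j^\circ)$. With $\bar X$ the sample mean, set

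$$\hat\sigma_{ij1}=\frac1{n_1}\sum_{k}(X_{ki}-\bar X_i)(X_{kj}-\bar X_j),\qquad
\hat\theta_{ij1}=\frac1{n_1}\sum_{k}\big[(X_{ki}-\bar X_i)(X_{kj}-\bar X_j)-\hat\sigma_{ij1}\big]^2 .$$

Quantities with last subscript 2 are defined from $Y$ in the same way. The CLX statistic for $H_0:\Sigma_1=\Sigma_2$ is

$$M_n=\max_{1\le i\le j\le p}\frac{(\hat\sigma_{ij1}-\hat\sigma_{ij2})^2}{\hat\theta_{ij1}/n_1+\hat\theta_{ij2}/n_2}. \tag{3}$$

Their level $\alpha$ test is $\Phi_\alpha=I\{M_n\ge4\log p-\log\log p+t_\alpha\}$, where $t_\alpha$ is the $1-\alpha$ quantile of the limit law in (5) below.

## 3. THEORETICAL ANALYSIS OF SIZE

### 3.1 Definitions and Assumptions

Throughout, $n_1\asymp n_2$ and $n=\max(n_1,n_2)$. Limits are taken as $n,p\to\infty$, and the laws of $X$ and $Y$ may vary with $n$ and $p$.

Let $\rho_{ij1}$ and $\rho_{ij2}$ be the correlations in the two populations, and put $\rho^*_{ij}=\max(|\rho_{ij1}|,|\rho_{ij2}|)$. Define

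$$d_j(\alpha_0)=\#\{i:\rho^*_{ij}\ge(\log p)^{-1-\alpha_0}\},\qquad \Lambda(r)=\{i:\rho^*_{ij}>r\text{ for some }j\ne i\}.$$

**(C1).** There are constants $\alpha_0>0$ and $r<1$, and a set $\Upsilon$ of indices, such that $|\Upsilon|+|\Lambda(r)|=o(p)$ and $\max_{j\notin\Upsilon}d_j(\alpha_0)=o(p^\gamma)$ for every $\gamma>0$.

**(C2).** *Sub-Gaussian tails.* The dimension satisfies $\log p=o(n^{1/3})$. For some constants $\eta,K>0$, we have $\mathbb E\exp\{\eta (X_i^\circ)^2/\sigma_{ii1}\}\le K$ for all $i$, and likewise for $Y$. For some constant $\tau>0$,

$$\theta_{ijl}\ge\tau\,\sigma_{iil}\sigma_{jjl}\qquad(1\le i\le j\le p,\ l=1,2). \tag{4}$$

**(C2\*).** *Polynomial tails.* For some constants $\gamma_0,c_1,\epsilon,K>0$, we have $p\le c_1n^{\gamma_0}$ and $\mathbb E|X_i^\circ/\sigma_{ii1}^{1/2}|^{4\gamma_0+4+\epsilon}\le K$ for all $i$, and likewise for $Y$. The bound (4) is also in force.

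**(C3).** For some $\kappa_1\ge1/3$ and all $i,j,k,l$,

$$\mathbb EX_i^\circ X_j^\circ X_k^\circ X_l^\circ=\kappa_1(\sigma_{ij1}\sigma_{kl1}+\sigma_{ik1}\sigma_{jl1}+\sigma_{il1}\sigma_{jk1}),$$

and likewise for $Y$ with some $\kappa_2\ge1/3$.

*Remark 1.* These are the conditions of CLX, except that their (C2) makes the stronger assumption $\log p=o(n^{1/5})$. Theorem 1 below therefore contains their Theorem 1.

### 3.2 Limiting Null Distribution

**Theorem 1.** *Assume $H_0$, (C1), (C3), and either (C2) or (C2\*). For every real $t$,*

$$\mathbb P(M_n-4\log p+\log\log p\le t)\to\exp\Big(-\frac{e^{-t/2}}{\sqrt{8\pi}}\Big). \tag{5}$$

*The convergence is uniform over all laws that satisfy the assumptions with common constants and common $o(\cdot)$ bounds.*

Without (C1) and (C3), CLX bound the limiting size of the test by $-\log(1-\alpha)$. Our argument, combined with the classical inequality of Šidák (1967), gives the nominal level.

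**Proposition 1.** *Assume $H_0$ and either (C2) or (C2\*). Then $\limsup\mathbb P(\Phi_\alpha=1)\le\alpha$ for $0<\alpha<1$.*

### 3.3 Comparison with Other Proofs

CLX truncate the summands, apply the Bonferroni inequalities, and use the theorem of Zaitsev (1987) on each joint exceedance probability. Their Lemma 5, proved in a supplement, then evaluates the sum of the Gaussian exceedance probabilities over all $d$-tuples of entries, for every $d$. Xiao and Wu (2013) follow a similar plan. The proof below needs neither Zaitsev's theorem nor that lemma. Its Gaussian calculations are a one-dimensional integral and the moment generating function of a sum of two coordinates.

The shortest alternative we know is to cite a central limit theorem for rectangles and then apply the normal comparison inequality of Berman (1964). By Gaussian approximation, Chang et al. (2017) justified a bootstrap for $M_n$ when $\log p=o(n^{1/7})$. The theorems of Koike (2021) and Chernozhukov et al. (2022) reach $\log p=o(n^{1/5})$, and Heiny et al. (2026) apply the former to sample covariances of equicorrelated populations. The bound of Chernozhukov et al. (2026, Corollary 2) reaches $\log p=o\{n^{1/3}/(\log n)^{2/3}\}$.

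That route still requires a Gaussian comparison, a covariance calculation, and control of the estimated means and variances, which are our Lemmas 2–4. In addition, the cited limit theorem rests on a smoothing and replacement argument, an anti-concentration inequality, and a localization of the error near the boundary of the rectangle. Here all of this is replaced by inequality (2) and the half-page Lemma 1.

The saving comes from the smoothing scale. The usual bound

$$0\le b^{-1}\log\sum_{a\le N}e^{bx_a}-\max_ax_a\le b^{-1}\log N$$

resolves the fluctuations of the maximum only if $b\gg(\log N)^{3/2}$. Inequality (2) permits $b=\lambda u\asymp(\log N)^{1/2}$.

The ingredients have earlier sources:

- The replacement method is due to Lindeberg (1922). It was applied to smooth maxima by Chatterjee (2005). The stability of exponential weights under small increments, used in Lemma 1, appears in Chernozhukov, Chetverikov, and Kato (2013). Gao and Zhang (2026) and Chernozhukov et al. (2026) use the related smoother $1/(1+Z)$.
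- The sum $Z_\lambda$ is a low-temperature partition function of the random energy model (Derrida 1981). Its limit for independent Gaussian variables is known (Bovier, Kurkova, and Löwe 2002). Its Laplace transform serves as a smoothed law of the maximum in Derrida and Spohn (1988) and Fyodorov and Bouchaud (2008); see also Subag and Zeitouni (2015).
- Lemma 2 uses the interpolation of Slepian (1962) and Berman's separation of weak from strong correlations.
- The choice of index pairs in Lemma 3 and the reduction to known means and variances follow CLX.

Our contribution is to combine (2) with replacement at fixed $\lambda$, so that these elementary tools suffice.

## 4. DISCUSSION

Conditions (C1) and (C3) enter only through Lemma 3. They can be replaced by any assumptions under which the standardized entries have the covariance structure required in Lemma 2.

The restriction $(\log p)^3=o(n)$ arises both in the replacement step and in the estimation of means and variances. We do not claim that it is necessary for $M_n$. Because $\lambda$ tends to infinity only after $n$ does, the proof as written gives no rate of convergence.

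## 5. PROOFS

Assume $H_0$. The statistic and the conditions are unchanged by shifting either sample or by rescaling a coordinate in both. We therefore take all means to be 0 and all variances to be 1, and write $\rho_{ij}$ for the common correlations. Positive constants $c,C$ may depend on the constants in the assumptions and on $\lambda$ and $s$.

Put $L=\log p$ and $\omega=(L/n)^{1/2}$. Both tail conditions imply $L=o(n^{1/3})$. Let $q=3$ under (C2) and $q=\min(3,2+2\gamma_0)$ under (C2\*). Then $q>2$, and for $X$, as for $Y$,

$$\max_i\mathbb E|X_i|^{2q}\le C,\qquad n\omega^q\to0,\qquad n\,\mathbb P(\|X\|_\infty^2>c/\omega)\to0\ \text{ for each }c>0. \tag{6}$$

The first two statements are immediate. Under (C2), the last quantity is at most $Knp\,e^{-\eta c/\omega}$, where eventually $1/\omega\ge n^{1/3}$, while $\log(np)=o(n^{1/3})$. Under (C2\*), it is at most $Cnp\,(L/n)^{\gamma_0+1+\epsilon/4}$.

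With $D_{ij}^2=\theta_{ij1}/n_1+\theta_{ij2}/n_2\ge\tau/n$, define the centered, unit-variance variables

$$U_{ij}=\frac1{D_{ij}}\Big\{\frac1{n_1}\sum_k(X_{ki}X_{kj}-\rho_{ij})-\frac1{n_2}\sum_k(Y_{ki}Y_{kj}-\rho_{ij})\Big\}.$$

### 5.1 Technical Lemmas

The four lemmas below are proved in Section 5.3. The first is a replacement bound whose constant does not depend on the dimension.

**Lemma 1.** *Let $f(x)=\exp(-\sum_{a=1}^Ne^{x_a})$ and $2\le q\le3$. For a random vector $\xi$ in $\mathbb R^N$, put*

$$\Delta(\xi)=\mathbb P(\|\xi\|_\infty>1)+\max_a\mathbb E|\xi_a|^q .$$

*Let $\xi^{(k)},\zeta^{(k)}$ be finitely many independent centered random vectors with $\operatorname{cov}\xi^{(k)}=\operatorname{cov}\zeta^{(k)}$ for each $k$. Then, with an absolute constant $C$, for all $x\in\mathbb R^N$,*

$$\Big|\mathbb Ef\Big(x+\sum_k\xi^{(k)}\Big)-\mathbb Ef\Big(x+\sum_k\zeta^{(k)}\Big)\Big|\le C\sum_k\{\Delta(\xi^{(k)})+\Delta(\zeta^{(k)})\}.$$

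The second evaluates the Laplace transform for a Gaussian vector. Let $\varphi$ be the standard normal density.

**Lemma 2.** *Let $u\to\infty$ and $N\varphi(u)/u\to\nu\in(0,\infty)$. Let $G$ be a centered Gaussian vector in $\mathbb R^N$ with unit variances and covariance matrix $Q$. Suppose that a set $\mathcal A$ of $(1-o(1))N$ indices has these properties:*

*(a) $Q_{ab}\le\varrho$ for all distinct $a,b\in\mathcal A$, where $\varrho\in(0,1)$ is a constant;*

*(b) $|Q_{ab}|\le\delta_N$ for all but at most $N^{1+o(1)}$ pairs $a,b\in\mathcal A$, where $u^2\delta_N\to0$.*

*Then, for fixed $\lambda\ge2$ and $s>0$,*

$$\mathbb Ee^{-sZ_\lambda(G)}\to\psi(\lambda,s):=\exp\{-\nu\,\Gamma(1-1/\lambda)\,s^{1/\lambda}\}. \tag{7}$$

The third supplies properties (a) and (b). Put $\delta=L^{-1-\alpha_0}$.

**Lemma 3.** *Under (C1) and (C3), there are a constant $\varrho\in(0,1)$ and a set $\mathcal P$ of $(1-o(1))p^2/2$ pairs $i<j$ such that, for large $p$:*

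*(a) $|\operatorname{cov}(U_{ij},U_{kl})|\le\varrho$ for distinct pairs in $\mathcal P$;*

*(b) uniformly in $(i,j)\in\mathcal P$, at most $p^{o(1)}$ pairs $(k,l)\in\mathcal P$ have $|\operatorname{cov}(U_{ij},U_{kl})|>3\delta$.*

The last controls the estimated means and variances.

**Lemma 4.** *Under (C2) or (C2\*), $\|\bar X\|_\infty=O_P(\omega)$ and $\max_{i,j}|\hat\theta_{ij1}-\theta_{ij1}|=o_P(1/L)$. The same holds for the second sample.*

### 5.2 Proof of Theorem 1

Let $S$ be the vector with the $N=p(p+1)$ coordinates $\pm U_{ij}$, $i\le j$, and let $S^*=\max_aS_a=\max_{i\le j}|U_{ij}|$. Fix $t$ and put $u=(4L-\log L+t)^{1/2}$. Then

$$N\varphi(u)/u\to\nu:=e^{-t/2}/\sqrt{8\pi}.$$

Let $G$ be a centered Gaussian vector with the covariance matrix of $S$. Fix $\lambda\ge2$ and $s>0$.

*Step 1: Replacement.* We have $e^{-sZ_\lambda(S)}=f(x+\lambda uS)$, where every coordinate of $x$ equals $\log s-\lambda u^2$. The vector $\lambda uS$ is a sum of $n_1+n_2$ independent centered vectors $\xi^{(k)}$, one for each observation. A coordinate of $\xi^{(k)}$ is bounded in absolute value by $C\omega(1+|X_{ki}X_{kj}|)$, or by the analogous expression in $Y$. Thus (6) gives $\max_k\Delta(\xi^{(k)})=o(1/n)$.

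Let the $\zeta^{(k)}$ be independent centered Gaussian vectors with the same covariance matrices. Their coordinates have variance at most $C\omega^2$, so

$$\Delta(\zeta^{(k)})\le2Ne^{-c/\omega^2}+C\omega^q=o(1/n).$$

Lemma 1 now yields

$$\mathbb Ee^{-sZ_\lambda(S)}-\mathbb Ee^{-sZ_\lambda(G)}\to0. \tag{8}$$

*Step 2: The Laplace transform.* Let $\mathcal A$ index the coordinates $\pm U_{ij}$ with $(i,j)\in\mathcal P$. The two coordinates belonging to one pair have covariance $-1\le\varrho$. By Lemma 3, the hypotheses of Lemma 2 hold with $\delta_N=3\delta$. Together with (8), this gives $\mathbb Ee^{-sZ_\lambda(S)}\to\psi(\lambda,s)$.

*Step 3: The maximum.* Take expectations in (2), let $n,p\to\infty$, and then let $\lambda\to\infty$. Since $\psi(\lambda,s)\to e^{-\nu}$, for every $s>0$ we obtain

$$e^{-\nu}-e^{-s}\le\liminf\mathbb P(S^*\le u)\le\limsup\mathbb P(S^*\le u)\le e^{-\nu}+1-e^{-\nu\sqrt{\pi s}}.$$

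Let $s\to\infty$ on the left and $s\to0$ on the right. This proves (5) with $(S^*)^2$ in place of $M_n$. In particular, $S^*=O_P(L^{1/2})$.

*Step 4: Estimated means and variances.* We have

$$(\hat\sigma_{ij1}-\hat\sigma_{ij2})/D_{ij}=U_{ij}-(\bar X_i\bar X_j-\bar Y_i\bar Y_j)/D_{ij}.$$

By Lemma 4, the last term is $O_P(\sqrt n\,\omega^2)=o_P(L^{-1/2})$, uniformly in $i,j$. By Lemma 4 and (4), the denominator in (3) equals $D_{ij}^2\{1+o_P(1/L)\}$, also uniformly. Therefore

$$M_n=\{S^*+o_P(L^{-1/2})\}^2\{1+o_P(1/L)\}=(S^*)^2+o_P(1), \tag{9}$$

and (5) follows.

The argument applies to every sequence of admissible laws. A failure of uniformity would produce such a sequence along which (5) fails, so the convergence is uniform. $\square$

### 5.3 Proofs of the Other Results

*Proof of Lemma 1.* For $x,h\in\mathbb R^N$, put $Z=\sum_ae^{x_a}$, $\pi_a(x)=e^{x_a}/Z$, and $m_j=\sum_a\pi_a(x)|h_a|^j$. Let $z(v)=\sum_ae^{x_a+vh_a}$ and $g(v)=f(x+vh)=e^{-z(v)}$. Then

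$$g'=-z'e^{-z},\qquad g''=(z'^2-z'')e^{-z},\qquad g'''=(-z'^3+3z'z''-z''')e^{-z}.$$

We claim that the remainder $\mathcal R(x,h)=g(1)-g(0)-g'(0)-g''(0)/2$ satisfies

$$|\mathcal R(x,h)|\le C\big(I\{\|h\|_\infty>1\}+m_q\big). \tag{10}$$

Suppose first that $\|h\|_\infty\le1$. For $0\le v\le1$ we have $z(v)\ge Z/e$. By Jensen's inequality, $|z^{(j)}(v)|\le eZm_j\le eZm_3^{j/3}$ for $j=1,2,3$. Hence

$$|g'''(v)|\le C(Z+Z^2+Z^3)e^{-Z/e}\,m_3\le Cm_q,$$

and Taylor's formula gives (10). If $\|h\|_\infty>1$, bound the terms separately:

$$|\mathcal R(x,h)|\le1+(Zm_1+Z^2m_1^2+Zm_2)e^{-Z}\le C(1+m_2)\le C(1+m_q).$$

This proves (10).

The weights $\pi_a$ sum to one, so (10) implies $\mathbb E|\mathcal R(W,\xi)|\le C\Delta(\xi)$ whenever $W$ is independent of $\xi$. Take

$$W_k=x+\sum_{l<k}\zeta^{(l)}+\sum_{l>k}\xi^{(l)}.$$

The Taylor terms of order at most two in $f(W_k+\xi^{(k)})$ and $f(W_k+\zeta^{(k)})$ have equal expectations. The two expectations therefore differ by at most $C\{\Delta(\xi^{(k)})+\Delta(\zeta^{(k)})\}$. Summing these telescoping differences proves the lemma. $\square$

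*Proof of Lemma 2.* Let $w(x)=se^{\lambda u(x-u)}$ and $\beta=\mathbb E\{1-e^{-w(G_1)}\}$. Substituting $x=u+y/u$ and using dominated convergence,

$$N\beta=\frac{N\varphi(u)}u\int_{\mathbb R}(1-e^{-se^{\lambda y}})\,e^{-y-y^2/(2u^2)}\,dy\to\nu\,\Gamma(1-1/\lambda)\,s^{1/\lambda}. \tag{11}$$

The limiting integral is evaluated by parts, with the substitution $z=se^{\lambda y}$.

Put $F(x)=\exp\{-\sum_{a\in\mathcal A}w(x_a)\}$. Discarding the other coordinates costs

$$0\le\mathbb EF(G)-\mathbb Ee^{-sZ_\lambda(G)}\le(N-|\mathcal A|)\beta\to0.$$

If $G'$ is an independent standard Gaussian vector, then $\mathbb EF(G')=(1-\beta)^{|\mathcal A|}\to\psi(\lambda,s)$. It remains to compare $G$ with $G'$.

Let $G^v=\sqrt v\,G+\sqrt{1-v}\,G'$. The function $F$ has bounded derivatives of each order. Differentiate $\mathbb EF(G^v)$ in $v$ and apply Gaussian integration by parts, $\mathbb E\,G_aH(G)=\sum_bQ_{ab}\,\mathbb E\,\partial_bH(G)$, and its analogue for $G'$. The diagonal terms cancel, leaving

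$$\mathbb EF(G)-\mathbb EF(G')=\frac{\lambda^2u^2}2\int_0^1\sum_{a\ne b\in\mathcal A}Q_{ab}\,\mathbb E\big[w(G^v_a)w(G^v_b)F(G^v)\big]\,dv .$$

Since $z^2e^{-z}\le1$ for $z\ge0$, the pairs with $|Q_{ab}|\le\delta_N$ contribute at most $\lambda^2u^2\delta_N\to0$ in absolute value.

For any other pair, use $we^{-w}\le w^\vartheta$ with $\vartheta=1/\{\lambda(1+\varrho)\}\in(0,1)$. Because $\operatorname{var}(G_a^v+G_b^v)\le2(1+\varrho)$,

$$\mathbb E\big[w(G^v_a)w(G^v_b)F(G^v)\big]\le s^{2\vartheta}\,\mathbb E\exp\Big\{\frac{u(G_a^v+G_b^v-2u)}{1+\varrho}\Big\}\le s^{2\vartheta}e^{-u^2/(1+\varrho)} .$$

The assumption on $u$ gives $u^2\sim2\log N$. These pairs therefore contribute at most $N^{1-2/(1+\varrho)+o(1)}\to0$. $\square$

*Proof of Lemma 3.* Increasing $r$ only shrinks $\Lambda(r)$, so assume $r\ge1/2$. Let $d=\max_{j\notin\Upsilon}d_j(\alpha_0)=p^{o(1)}$. Let $\mathcal P$ consist of the pairs $i<j$ with $i,j\notin\Upsilon\cup\Lambda(r)$ and $|\rho_{ij}|<\delta$. At most $o(p^2)+pd=o(p^2)$ pairs are omitted.

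For $(i,j),(k,l)\in\mathcal P$, put $R=\rho_{ik}\rho_{jl}+\rho_{il}\rho_{jk}$. By (C3) and $|\kappa_1-1|\le2\kappa_1$,

$$\operatorname{cov}(X_iX_j,X_kX_l)=\kappa_1R+(\kappa_1-1)\rho_{ij}\rho_{kl}=\kappa_1\{R+O(\delta^2)\}.$$

In particular, $\theta_{ij1}=\kappa_1\{1+O(\delta^2)\}$. The same formulas hold for $Y$ with $\kappa_2$. The factor $\kappa_1/n_1+\kappa_2/n_2$ cancels on standardizing, and so

$$\operatorname{cov}(U_{ij},U_{kl})=R+O(\delta^2).$$

If $|R|\ge2\delta$, then one of the two products in $R$ has both factors at least $\delta$ in absolute value. For given $(i,j)$, this leaves at most $2d^2$ choices of $(k,l)$, which proves (b).

For (a), the pairs are distinct and $R$ is symmetric in $k$ and $l$, so we may assume $k\notin\{i,j\}$. Then $x=\rho_{ik}^2$ and $y=\rho_{jk}^2$ lie in $[0,r^2]$. Expanding a square and using $|\rho_{ij}|,|\rho_{kl}|<\delta$,

$$0\le\mathbb E\big(\rho_{jk}X_i+\rho_{ik}X_j-2\rho_{ik}\rho_{jk}X_k-RX_l\big)^2=x+y-4xy-R^2+O(\delta).$$

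The function $x+y-4xy$ is affine in each variable, so its maximum on $[0,r^2]^2$ is attained at a corner. That maximum is $\max(r^2,\,2r^2-4r^4)=r^2$. Thus $R^2\le r^2+O(\delta)$, and (a) holds with $\varrho=(1+r)/2$. $\square$

*Proof of Lemma 4.* We begin with a Chernoff bound. Let $V$ range over at most $9p^2$ functions of $X$, with sample means $\bar V$. Take a fixed $m\in(1,2]$ and numbers $h>0$ and $B\ge1/h$, and put $V'=VI\{|V|\le B\}$. Suppose that

$$\max_V\mathbb E|V|^me^{h|V'|}\le C,\qquad n\,\mathbb P(\max_V|V|>B)\to0. \tag{12}$$

We claim that

$$\max_V|\bar V-\mathbb EV|=O_P\{h^{m-1}+L/(nh)\}. \tag{13}$$

Indeed,

$$e^{\pm hV'}\le1\pm hV+|hV|^me^{h|V'|}.$$

For $|V|\le B$ this follows from $e^y-1-y\le\min(|y|,y^2)e^{|y|}$, and for $|V|>B$ it follows from $|hV|\ge1$. Hence $\mathbb Ee^{\pm h(V'-\mathbb EV)}\le e^{Ch^m}$. By Markov's inequality, the sample mean of $V'$ differs from $\mathbb EV$ by more than $Ch^{m-1}+3L/(n_1h)$ with probability at most $2p^{-3}$. A union bound and the second part of (12) give (13).

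For $V=X_i$, take $m=2$, $h=\omega$, and $B=1/\omega$. Then (6) implies (12), and (13) gives $\|\bar X\|_\infty=O_P(\omega)$.

Next, $\hat\theta_{ij1}$ is a fixed polynomial in the sample means of the monomials $V=X_i^aX_j^b$, $0\le a,b\le2$. The variance $\theta_{ij1}$ is the same polynomial in their expectations, which are bounded. It is thus enough to make (13) of order $o_P(1/L)$ for these monomials. Note that $|V|\le T^2$, where $T=\max(1,X_i^2,X_j^2)$.

Under (C2), take $m=2$, $h=\omega$, and $B=\{\eta/(2\omega)\}^2$. Then $h|V'|\le\omega B^{1/2}T=\eta T/2$ and $\mathbb ET^4e^{\eta T/2}\le C$. With (6), this gives (12). The rate in (13) is $2\omega=o(1/L)$.

Under (C2\*), take $m=q/2$ and $B=1/h=n/(\log n)^3$. The first part of (12) follows from (6) and $h|V'|\le1$. The second follows from $KnpB^{-(\gamma_0+1+\epsilon/4)}\to0$. Since $L=O(\log n)$, the rate in (13) is $B^{1-q/2}+L/(\log n)^3=o(1/L)$. $\square$

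*Proof of Proposition 1.* We keep the notation of Section 5.2. Neither (8) nor (11) uses (C1) or (C3). Šidák's (1967) inequality states that any finite family of centered, jointly Gaussian variables $W_a$ satisfies

$$\mathbb P(|W_a|\le c_a\text{ for all }a)\ge\prod_a\mathbb P(|W_a|\le c_a)\qquad\text{for all }c_a\ge0.$$

The function $g(y)=e^{-w(y)-w(-y)}$ is even and decreasing in $|y|$, so it is a mixture of indicators of symmetric intervals. Writing the coordinates of $G$ as $\pm G_{ij}$, we obtain

$$\mathbb Ee^{-sZ_\lambda(G)}=\mathbb E\prod_{i\le j}g(G_{ij})\ge\prod_{i\le j}\mathbb Eg(G_{ij})\ge(1-2\beta)^{N/2}\to\psi(\lambda,s).$$

As in Step 3, the left inequality in (2) and (8) give $\liminf\mathbb P(S^*\le u)\ge e^{-\nu}$ for every $t$. Hence $S^*=O_P(L^{1/2})$, and (9) remains valid. For each $t<t_\alpha$ it follows that

$$\limsup\mathbb P(\Phi_\alpha=1)\le1-\exp(-e^{-t/2}/\sqrt{8\pi}).$$

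Letting $t\uparrow t_\alpha$ completes the proof. $\square$

## REFERENCES

Berman, S. M. (1964), "Limit Theorems for the Maximum Term in Stationary Sequences," *The Annals of Mathematical Statistics*, 35, 502–516.

Bovier, A., Kurkova, I., and Löwe, M. (2002), "Fluctuations of the Free Energy in the REM and the $p$-Spin SK Models," *The Annals of Probability*, 30, 605–651.

Cai, T., Liu, W., and Xia, Y. (2013), "Two-Sample Covariance Matrix Testing and Support Recovery in High-Dimensional and Sparse Settings," *Journal of the American Statistical Association*, 108, 265–277.

Chang, J., Zhou, W., Zhou, W.-X., and Wang, L. (2017), "Comparing Large Covariance Matrices Under Weak Conditions on the Dependence Structure and Its Application to Gene Clustering," *Biometrics*, 73, 31–41.

Chatterjee, S. (2005), "A Simple Invariance Theorem," arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2013), "Gaussian Approximations and Multiplier Bootstrap for Maxima of Sums of High-Dimensional Random Vectors," *The Annals of Statistics*, 41, 2786–2819.

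Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2022), "Improved Central Limit Theorem and Bootstrap Approximations in High Dimensions," *The Annals of Statistics*, 50, 2562–2586.

——— (2026), "Sharp High-Dimensional Gaussian Approximations Over Rectangles Without Covariance Restrictions," arXiv:2611.21474.

Derrida, B. (1981), "Random-Energy Model: An Exactly Solvable Model of Disordered Systems," *Physical Review B*, 24, 2613–2626.

Derrida, B., and Spohn, H. (1988), "Polymers on Disordered Trees, Spin Glasses, and Traveling Waves," *Journal of Statistical Physics*, 51, 817–840.

Fyodorov, Y. V., and Bouchaud, J.-P. (2008), "Freezing and Extreme Value Statistics in a Random Energy Model With Logarithmically Correlated Potential," *Journal of Physics A*, 41, 372001.

Gao, Z., and Zhang, W. (2026), "Cubic-Root Gaussian Approximation Under Unrestricted Covariance," arXiv:2608.30221.

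Heiny, J., Jiang, T., Pham, T., and Qi, Y. (2026), "Maximum of Sparsely Equicorrelated Gaussian Fields and Applications," arXiv:2603.05306.

Jiang, T. (2004), "The Asymptotic Distributions of the Largest Entries of Sample Correlation Matrices," *The Annals of Applied Probability*, 14, 865–880.

Koike, Y. (2021), "Notes on the Dimension Dependence in High-Dimensional Central Limit Theorems for Hyperrectangles," *Japanese Journal of Statistics and Data Science*, 4, 257–297.

Lindeberg, J. W. (1922), "Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung," *Mathematische Zeitschrift*, 15, 211–225.

Šidák, Z. (1967), "Rectangular Confidence Regions for the Means of Multivariate Normal Distributions," *Journal of the American Statistical Association*, 62, 626–633.

Slepian, D. (1962), "The One-Sided Barrier Problem for Gaussian Noise," *Bell System Technical Journal*, 41, 463–501.

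Subag, E., and Zeitouni, O. (2015), "Freezing and Decorated Poisson Point Processes," *Communications in Mathematical Physics*, 337, 55–92.

Xiao, H., and Wu, W. B. (2013), "Asymptotic Theory for Maximum Deviations of Sample Covariance Matrix Estimates," *Stochastic Processes and Their Applications*, 123, 2899–2920.

Zaitsev, A. Yu. (1987), "On the Gaussian Approximation of Convolutions Under Multidimensional Analogues of S. N. Bernstein's Inequality Conditions," *Probability Theory and Related Fields*, 74, 535–566.
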